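# Transformers with RL Provably Learn Boolean Functions That No Efficient SFT Can

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can be taught chain-of-thought (CoT) reasoning by supervised fine-tuning (SFT) on correct chains, or by reinforcement learning (RL) on chains it writes itself. For Boolean functions built from 2-ary steps, Lyu et al. (2025) found that both methods succeed and differ only in the order in which the steps are learned. We prove that they differ in what can be learned efficiently.

With process rewards, three REINFORCE updates on polynomially many rollouts teach a one-layer transformer any chain of unknown symmetric gates, even gates of linear fan-in. The trained model is correct on every input. On one family of such tasks, SFT needs exponential resources, unconditionally, for all statistical query learners and all low-memory streaming learners. On another, assuming Learning with Errors, no polynomial-time algorithm beats guessing, even if it can request the correct chain of any prompt it chooses. The positive result rests on a sum-of-squares identity for the attention gradient on the model's own rollouts.

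## 1 Introduction

RL and SFT are the two standard ways to fine-tune a language model for reasoning, and whether RL is inherently stronger is disputed. Chu et al. (2025) report that RL generalizes where SFT memorizes. Hou et al. (2026) find that enough well-chosen SFT data removes the gap. Statistical theory largely supports the second view: with a realizable, noiseless expert, interaction does not improve on log-loss imitation in the worst case (Foster et al., 2024).

Lyu et al. (2025) compared the two methods through the training dynamics of a one-layer transformer. In their setting, RL with process rewards and SFT with teacher forcing each need one update, and SFT without teacher forcing needs one update per reasoning step. This leaves the central question open:

> *Can policy gradient efficiently learn a task that no efficient method can learn from correct chains of thought?*

We show that it can.

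**Our contribution.**

- **Separation at every fan-in.** On rollouts of a uniform attention head, the attention gradient at every irrelevant position is minus a sum of squares, for every Boolean step function (Thm. 3.1).
- **Learnability via RL.** Three finite-sample REINFORCE updates exactly learn every chain of symmetric gates with fan-in up to a quarter of the prompt length (Thm. 3.2). The gates, fan-ins and wiring are unknown. One reward bit per rollout also suffices (Cor. 3.3). A variant learns arbitrary $k$-sparse steps at a cost polynomial in $2^k$ and the chain length (Thm. 3.4).
- **Unconditional hardness of SFT.** Parity steps of fan-in $a$ on $d$-bit prompts cost statistical query learners $(d/a)^{\Omega(a)}$. At linear fan-in the cost is exponential, also for streaming learners with subquadratic memory (Thm. 4.1).
- **Hardness of every efficient use of correct chains.** Under Learning with Errors (LWE), tasks covered by Thm. 3.2 defeat every polynomial-time learner that can obtain correct chains on adaptively chosen prompts (Thm. 4.3).

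The lower bounds cover SFT with teacher forcing, SFT without it, and RL with final reward.

**Comparison with related works.** Recent benefits of on-policy training rely on a noisy expert (Sriraman et al., 2026) or on a learner that cannot represent the expert (Zhang et al., 2026; Viano et al., 2026). Our expert is deterministic and representable, and our gap is computational.

The closest work in technique is Medvedev et al. (2026). They show that layerwise gradient descent learns dense parities and juntas from a specially designed input distribution, and they relate such distributions to membership queries. Here the useful distribution comes from the model's own sampling, and one training rule handles all symmetric gates. Moreover, Thm. 4.3 gives tasks on which no efficient redesign of the input distribution helps, while RL still succeeds. App. C gives further credits.

**Organization.** Sec. 2 defines the tasks and the model. Sec. 3 gives the guarantees for RL, and Sec. 4 the separations. Limitations and an FAQ are in App. A and B. All proofs are in App. D and E.

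## 2 Setup

### 2.1 Boolean Functions and Their Decomposition

Tokens are bits, and $|y|$ denotes the number of ones in $y$.

**Definition 2.1 (Reasoning task).** Let $T>d\ge4$. A task has a prompt distribution $\mathcal D$ on $\{0,1\}^d$, under which each bit takes each value with probability at least $1/T$, and step functions

$$
f_t(x,y_{<t})=\begin{cases}x_t,& t\le d,\\ \phi_t(y_{B_t}),& d<t\le T,\end{cases}
$$

where $B_t\subseteq[t-1]$ and $\phi_t$ is Boolean. The *correct chain* is defined by $\tilde y_t=f_t(x,\tilde y_{<t})$, and the *answer* is $\tilde y_T$.

A chain thus restates the prompt and then evaluates an unknown circuit, one gate per token. We call $(x,y_{<t})$ a *context* and $|B_t|$ the *fan-in*.

A task is *symmetric* if every $\phi_t$ is nonconstant, depends only on $|y_{B_t}|$, and has fan-in at most $d/4$. This allows PARITY, AND, OR, NOT, threshold and modular gates in any mixture and at any depth. A task is *$k$-sparse* if its gates are arbitrary and have fan-in at most $k$.

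### 2.2 "Pretrained" Transformer and Chain-of-Thought

As in Kim and Suzuki (2025) and Lyu et al. (2025), attention scores depend only on positions, and the network outputs a probability directly.

**Pretrained head.** A frozen head attends uniformly to the generated tokens and to two fixed tokens with values $0$ and $1$. It returns

$$
p^0_t=\frac{1+|y_{<t}|}{t+1}.
$$

Sampling from this head alone is Pólya's urn, whose law we denote by $\nu$. A string of length $n$ with $j$ ones has probability $j!(n-j)!/(n+1)!$. Hence the tokens are exchangeable, and the number of ones in any $k$ positions is uniform on $\{0,\dots,k\}$.

**Trainable head.** For $t>d$, with $n=t-1$ and $W_t\in\mathbb R^n$, a second head returns

$$
\xi_t=n\sum_{i\le n}\mathrm{softmax}(W_t)_i\,y_i .
$$

For $t\le d$ it is masked to the $t$-th prompt bit and returns $\xi_t=4x_t$.

**Feedforward layer.** The activation is a trainable spline,

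$$
\psi_t(u)=\sum_{j=-M_t}^{M_t}\theta_{t,j}K(u-j),
$$

with $M_t=4$ for $t\le d$ and $M_t=T$ otherwise. Here $K$ is the cubic interpolation kernel of Keys (1981). We use only these properties:

- $K$ is $C^1$ and vanishes outside $(-2,2)$, with $|K|\le1$ and $|K'|\le2$.
- $K(0)=1$, $K(\pm1)=0$, $K'(0)=0$ and $K'(\pm1)=\mp\frac12$.
- $K\ge\frac12$ on $[-\frac12,\frac12]$.

In particular, $\psi_t'(j)=(\theta_{t,j+1}-\theta_{t,j-1})/2$ at integers $j$.

**Chain-of-thought.** The policy $\pi$ generates tokens in order, setting $y_t=1$ with probability

$$
p_t=\mathrm{clip}_{[0,1]}\big(p^0_t+\psi_t(\xi_t)\big).
$$

All $W_t$ and $\theta_t$ start at zero. Step $t$ is *learned exactly* if $p_t=f_t$ on every context. If all steps are learned exactly, the model writes the correct chain for all $2^d$ prompts.

## 3 Provable Learning via RL

### 3.1 The Separation Condition Holds at Every Fan-in

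**Problem setup.** We use the verifiable process reward of Lyu et al. (2025), which checks each token against the model's own earlier tokens:

$$
r_t=\mathbf 1\{y_t=f_t(x,y_{<t})\}.
$$

An update draws $N$ prompts and one rollout of the current policy for each. As in that work, each token is credited with its own reward. This gives the REINFORCE estimate (Williams, 1992)

$$
\hat G_t=\frac1N\sum_{\text{rollouts}}r_t\,\nabla_{(W_t,\theta_t)}\ln\pi(y_t\mid x,y_{<t}). \tag{1}
$$

A *$\theta$-update* adds $\eta$ times the $\theta$-part of $\hat G_t$ to $\theta_t$, for all $t$ at once. A *$W$-update* is defined likewise.

**Intuitive analysis.** The urn behaves like a coin whose bias $p$ is drawn uniformly for each rollout. Let $\bar F(p)$ be the mean of a step's $\pm1$ label at bias $p$. The first $\theta$-update makes the activation proportional to $\bar F$.

The attention gradient then multiplies two factors. One is the slope of the activation, proportional to $\bar F'(p)$. The other is the covariance of the label with a token, given the total count. For an irrelevant token this is proportional to $-p(1-p)\bar F'(p)$, because a one placed there is unavailable to the relevant positions. The gradient should therefore be proportional to $-\int p(1-p)\bar F'(p)^2\,dp$.

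This approximation is not valid at large fan-in, where $\bar F$ can vary on the scale of a single token. Its conclusion nevertheless holds.

**Theorem 3.1 (Separation for every Boolean function).** Let $n\ge2$, and let $f:\{0,1\}^n\to\{0,1\}$ depend only on the coordinates in $B\subsetneq[n]$. Put $h=2f-1$ and $\kappa=\Pr_\nu[f(y)\ne f(\mathbf 0)]$. Let $F(j)=\mathbb E_\nu[h\mid |y|=j]$, with $F(-1)=F(n+1)=0$, and define

$$
\Gamma_i=\mathbb E_\nu\left[h(y)\,\frac{F(|y|+1)-F(|y|-1)}2\Big(y_i-\frac{|y|}n\Big)\right].
$$

Then $\Gamma_l$ has the same value for all $l\notin B$, and

$$
\Gamma_l\le-\frac{\kappa^2}{2n^3}.
$$

If $f$ is a nonconstant function of $|y_B|$, then $\kappa\ge1/(|B|+1)$, and $\Gamma_i$ has the same positive value for all $i\in B$.

The quantity $\Gamma_i$ plays the role of the critical gradient component of Lyu et al. (2025). They verified its separation for three 2-ary gates, each with its own activation. Here the activation is learned, and the margin is inverse polynomial at every fan-in.

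**Theorem 3.2 (Learnability via RL).** For every $T$ and $\delta\in(0,1)$, there are learning rates depending only on $T$ and a batch size $N=O(T^{20}\log(T/\delta))$ with the following property. On every symmetric task of length $T$, a $\theta$-update, a $W$-update and a second $\theta$-update learn all steps exactly, with probability at least $1-\delta$.

We have not optimized the exponent. Per-step credit is also unnecessary. Suppose the verifier checks one uniformly random step $J$, keeps $J$ hidden, and returns only the bit $R=r_J$ at the end of the rollout.

**Corollary 3.3 (One reward bit per rollout).** Apply the three updates to one step at a time, in the order $t=T,\dots,1$, with $TR$ in place of $r_t$ in (1). Each update then uses an unbiased estimate of the partial gradient of $T\,\mathbb E[R]$. With batch size $T^2N$, the conclusion of Thm. 3.2 holds.

### 3.2 Arbitrary Sparse Steps

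For sparse steps, neither the urn nor the symmetry is needed. Replace $p_t^0$ by a constant $\mu_t$, drawn independently and uniformly from $[\frac14,\frac34]$ at initialization. For $t>d$, use centered linear attention, $\xi_t=\sum_{i<t}W_{t,i}(y_i-\mu_i)$.

**Theorem 3.4 (All $k$-sparse steps).** For this variant there are an initialization, learning rates, and a width and batch size of order $\mathrm{poly}(T,2^k,1/\delta)$, all depending only on $T,k,\delta$, with the following property. On every $k$-sparse task of length $T$, one $W$-update and one $\theta$-update learn all steps exactly, with probability at least $1-\delta$.

The cost is polynomial up to $k=O(\log T)$. Random biases are known to expose the variables of a junta (Kalai et al., 2009; Cornacchia et al., 2025). Here the policy supplies those biases.

## 4 PARITY and Decryption Separate RL from SFT

**Problem setup.** A *chain learner* has access to pairs $(x,\tilde y)$ of prompts and complete correct chains. After training, it predicts the answer for a fresh $x\sim\mathcal D$. It may use any model and any loss.

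SFT with teacher forcing is a chain learner. So are SFT without teacher forcing and RL with final reward, because their feedback on any rollout can be computed from $(x,\tilde y)$.

### 4.1 PARITY

Let $\mathcal D$ be uniform, and let $k\le d$ be a power of $a\ge2$. The *$a$-ary parity task* computes the parity of $k$ hidden bits by a complete $a$-ary tree. The case $a=2$ is the decomposition used by Kim and Suzuki (2025) and Lyu et al. (2025).

A *statistical query* returns the mean of a chosen function $q(x,\tilde y)\in[-1,1]$, up to an adversarial error $\tau$ (Kearns, 1998). Gradient descent with bounded per-example gradients and gradient error $\tau$ makes one such query per parameter per update.

**Theorem 4.1 (Unconditional hardness of SFT).**

1. Choose the leaves of the $a$-ary parity task uniformly at random, and let $L=\binom{d-k+a}{a}$. For every chain learner that uses only $Q$ statistical queries, there are valid answers under which its expected accuracy is at most
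$$
\frac12+\frac1{2\sqrt L}+\frac{Q}{\tau^2L}.
$$
2. Let $T=d+1$ and $m=\lfloor d/4\rfloor$, and let the last step be the parity of a uniformly random subset of $[m]$. There is $\alpha>0$ such that every chain learner that makes one pass over at most $2^{\alpha m}$ random chains, with at most $m^2/25$ bits of memory, has expected accuracy at most $\frac12+2^{-\Omega(d)}$.

For $a=k=\lfloor d/4\rfloor$, a constant advantage in part 1 requires $Q/\tau^2=2^{\Omega(d)}$, whereas Thm. 3.2 learns the task in polynomial time. For $a=k=\lceil\log_2 d\rceil$ it requires $d^{\Omega(\log d)}$, whereas Thm. 3.4 is polynomial.

Part 2 assumes no gradient error. Our transformer has $O(d)$ parameters on that task, so the bound covers every one-pass optimizer for it that stores $o(d)$ bits per parameter.

The gap persists when the pretrained model rarely makes a mistake.

**Proposition 4.2 (Rare mistakes suffice).** Take $a=k=\lfloor d/4\rfloor$ and $\lambda\ge1/\mathrm{poly}(d)$. Suppose the first $d$ tokens copy the prompt with probability $1-\lambda$ and follow the urn otherwise. For large $d$, three updates of the last step, with $\mathrm{poly}(d)\log(2/\delta)$ rollouts, learn it exactly with probability at least $1-\delta$. The answer is then correct with probability at least $1-\lambda$ on every prompt.

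At $\lambda=0$ all prefixes are correct, and the lower bounds of Thm. 4.1 apply.

### 4.2 Decryption

The parity tasks leave SFT two escapes. A learner could run Gaussian elimination, or it could request chains for easier prompts. We now close both.

**Assumption (LWE).** There are a polynomially bounded prime $q=q(m)\ge5$ and an efficiently sampleable integer noise $e$ with $|e|\le q/8$ such that the following holds. For uniform $s\in\mathbb Z_q^m$, polynomially many samples $(v,\langle v,s\rangle+e)$, with $v$ uniform in $\mathbb Z_q^m$, are computationally indistinguishable from uniform pairs.

This standard assumption follows from the quantum worst-case hardness of approximating lattice problems within polynomial factors (Regev, 2009).

**Theorem 4.3 (No efficient use of correct chains suffices).** Under LWE, there is a distribution over symmetric tasks of length $\mathrm{poly}(m)$ on which every polynomial-time chain learner has expected accuracy at most $\frac12+m^{-\omega(1)}$. This holds even if the learner is told every step except the last and, during training, may adaptively request the correct chain of any $x\in\{0,1\}^d$.

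By Thm. 3.2, three REINFORCE updates learn each of these tasks exactly in polynomial time, without being told any gate.

**Why do the two methods differ?** In Thm. 4.3, the prompt is a signed ciphertext. The chain checks the signature, erases the ciphertext if the check fails, and decrypts with one symmetric gate. A chain learner cannot forge signatures, so it cannot bring a useful input to that gate. A rollout reaches such inputs by making mistakes earlier in the chain, and the process reward still grades the gate on them.

## 5 Discussion

RL with process rewards is computationally stronger than learning from correct chains, and plain policy gradient realizes the advantage. With fan-in two, a step can be found from correct chains by searching over pairs of positions, so no large gap can appear. For parity steps, the statistical query cost of SFT grows exponentially with the fan-in, while the cost of RL stays polynomial.

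The advantage comes from feedback on incorrect prefixes. By Thm. 4.3, more data, a curriculum or adaptive prompt selection cannot in general replace that feedback.

# Appendix

## A Limitations and Future Directions

The transformer is stylized. It has positional attention, a spline for each position and a frozen pretrained head, and its two trainable blocks are updated alternately. Our batch sizes are large polynomials. The verifier must be able to grade a step on an incorrect prefix. Joint training at a constant learning rate, and steps computed by general decision trees, remain open.

## B FAQ

**Q: Does the pretrained head contain information about the task?**
No. It ignores the prompt and is the same for all tasks. The chain learners of Sec. 4 may use it too.

**Q: Could a finer CoT rescue SFT?**
Yes. A teacher who splits every gate into 2-ary steps makes the task learnable by exhaustive search. We compare RL and SFT on the same decomposition.

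**Q: Isn't it known that queries are stronger than random examples?**
Yes, for algorithms designed to choose their queries. We show that policy gradient from a zero initialization gains such an advantage by sampling from its own policy. Thm. 4.3 also shows that this advantage exceeds that of queries to the prompt.

## C Related Works

**CoT and RL dynamics.** Wies et al. (2023) and Kim and Suzuki (2025) showed that 2-ary intermediate supervision makes parity learnable. Huang et al. (2026) and Ran-Milo et al. (2026) analyze RL with final reward when easy instances are present.

**Helpful distributions.** Daniely and Malach (2020) and Cornacchia and Mossel (2023) learn parities using nonuniform inputs. The training mixture of Medvedev et al. (2026) contains the uniform-Hamming-weight law $\nu$, alongside a strongly biased product law. Fitting the activation before moving the inner weights resembles the two-timescale method of Bietti et al. (2023).

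**Lower-bound techniques.** Thm. 4.1 applies the arguments of Kearns (1998) and Blum et al. (1994), and the theorem of Raz (2018). Thm. 4.3 uses decryption as a hard concept (Kearns and Valiant, 1994; Klivans and Sherstov, 2009) and signatures to neutralize queries (Angluin and Kharitonov, 1995). Our construction places these inside a class that policy gradient learns.

## D Proofs of Section 3

Write $h_t=2f_t-1$. We drop the index $t$ when the step is fixed. Recall that $T\ge5$.

### D.1 Proof of Theorem 3.1

Fix $l\notin B$. For $0\le j\le n-1$, let $A(j)$ be the average of $h$ over strings with exactly $j$ ones outside position $l$. It does not depend on the choice of $l$. Put $D_j=A(j)-A(j-1)$ for $1\le j\le n-1$. Below, every term with an index out of range has coefficient zero.

**Step (i): a quadratic form.** Given $|y|=j$, we have $y_l=1$ with probability $j/n$. Therefore

$$
F(j)=\frac jnA(j-1)+\frac{n-j}nA(j),
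$$

$$
\mathbb E_\nu\Big[h\,\Big(y_l-\frac jn\Big)\,\Big|\,|y|=j\Big]=\frac jn\big(A(j-1)-F(j)\big)=-\frac{j(n-j)}{n^2}D_j .
$$

The first identity gives $n(F(j+1)-F(j))=jD_j+(n-1-j)D_{j+1}$ for $0\le j\le n-1$. Adding two consecutive instances, for $1\le j\le n-1$,

$$
n\big(F(j+1)-F(j-1)\big)=(j-1)D_{j-1}+nD_j+(n-1-j)D_{j+1}.
$$

Each value of $|y|$ has probability $1/(n+1)$, and the values $0$ and $n$ contribute nothing to $\Gamma_l$. Hence $\Gamma_l=-S/(2n^3(n+1))$, where

$$
S=\sum_{j=1}^{n-1}j(n-j)D_j\big[(j-1)D_{j-1}+nD_j+(n-1-j)D_{j+1}\big].
$$

**Step (ii): a sum of squares.** The coefficient of $D_jD_{j+1}$ in $S$ is

$$
j(n-j)(n-1-j)+(j+1)(n-1-j)j=(n+1)\,j(n-1-j).
$$

Substitute $2D_jD_{j+1}=(D_j+D_{j+1})^2-D_j^2-D_{j+1}^2$. The remaining coefficient of $D_j^2$ is

$$
nj(n-j)-\frac{n+1}2\big[j(n-1-j)+(j-1)(n-j)\big]=\frac{n(n+1)}2-j(n-j).
$$

We obtain

$$
S=\sum_{j=1}^{n-1}\Big[\frac{n(n+1)}2-j(n-j)\Big]D_j^2+\frac{n+1}2\sum_{j=1}^{n-2}j(n-1-j)(D_j+D_{j+1})^2 .
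$$

Since $j(n-j)\le n^2/4$, this gives $S\ge\frac{n(n+1)}4\sum_jD_j^2$.

**Step (iii): the margin.** The number of ones outside $l$ is uniform, so the average of $A(0),\dots,A(n-1)$ is $\mathbb E_\nu h$. Also $A(0)=h(\mathbf 0)$ and $|h(\mathbf 0)-\mathbb E_\nu h|=2\kappa$. Thus $\sum_j|D_j|\ge2\kappa$, and Cauchy–Schwarz yields

$$
-\Gamma_l\ge\frac1{8n^2}\sum_jD_j^2\ge\frac{\kappa^2}{2n^3}.
$$

Suppose $f$ is a nonconstant function of $|y_B|$. Then $\kappa\ge1/(|B|+1)$, because $|y_B|$ is uniform. By exchangeability, the $\Gamma_i$ with $i\in B$ are equal. They are positive because $\sum_{i\le n}\Gamma_i=0$. ∎

### D.2 Formulation of the Policy Gradient

Call step $t$ *interior* if $p_t^0+\psi_t(\xi_t)\in[\frac1{2T},1-\frac1{2T}]$ on every context.

**Lemma D.1.** Let $w$ be a parameter of an interior step, with $|\partial_w\psi(\xi)|\le b$ on every context. Then

$$
\mathbb E\hat G_w=\mathbb E[h\,\partial_w\psi(\xi)],\qquad \Pr\big[|\hat G_w-\mathbb E\hat G_w|>b\tau\big]\le2e^{-N\tau^2/(8T^2)}.
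$$

Moreover, if $|\psi_s|\le\beta$ for all $s<t$, the law of the context of step $t$ is within total variation $\beta T$ of its law under the pretrained model.

*Proof.* Given the context, a summand of (1) has mean $f\,\partial_wp-(1-f)\,\partial_wp=h\,\partial_wp$, and the clip is inactive. Each summand has absolute value at most $2Tb$, so Hoeffding's inequality applies. The last claim follows by coupling the two rollouts token by token. ∎

Call an update *$\tau$-accurate* if each of its estimates is within $b\tau$ of its mean. For the coordinates of $\theta$ we take $b=1$.

**Lemma D.2 (One update fits the gate).** Consider an interior step, and let $\rho>0$ and $\epsilon=\rho/160$. Let $u$ map contexts to a finite set $U\subset[-M,M]$ whose points are at least $4$ apart. Suppose that:

- $h=g(u)$ on every context, for some $g:U\to\{\pm1\}$;
- $|\xi-u|\le\epsilon$ on every context;
- $\Pr[u=v]\ge\rho$ for every $v\in U$, under the current policy.

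Then an $\epsilon$-accurate $\theta$-update with $\eta\ge8/\rho$ learns the step exactly.

*Proof.* Define

$$
G_j^*=\sum_{v\in U}\Pr[u=v]\,g(v)K(v-j),\qquad \psi^*(z)=\sum_{j=-M}^MG^*_jK(z-j).
$$

Since $K$ is 2-Lipschitz, $|\hat G_{\theta_j}-G_j^*|\le3\epsilon$. At each point at most four translates of $K$ or $K'$ are nonzero. As $|G_j^*|\le1$, the function $\psi^*$ is 8-Lipschitz. So on a context with $u=v$,

$$
\Big|\sum_j\hat G_{\theta_j}K(\xi-j)-\psi^*(v)\Big|\le12\epsilon+8\epsilon=\rho/8 .
$$

No integer is at distance less than $2$ from two points of $U$. Hence

$$
g(v)\psi^*(v)=\Pr[u=v]\sum_jK(v-j)^2\ge\rho/4,
$$

where the inequality uses the integer nearest to $v$. The update therefore moves the unclipped output by at least $\eta\rho/8\ge1$ in the direction $g(v)$. That output started in $[0,1]$, so it now clips to $f$. ∎

### D.3 Proof of Theorem 3.2

Set

$$
\gamma=10^{-6}T^{-10},\quad \tau=10^{-5}T^{-9},\quad \eta_1=\gamma,\quad \eta_2=8T^7/\gamma,\quad \eta_3=16T,
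$$

and $N=\lceil8T^2\tau^{-2}\ln(12T^2/\delta)\rceil$. The three updates estimate at most $6T^2$ coordinates. We check below that every step is interior before each update, provided the earlier updates were $\tau$-accurate. By Lem. D.1, all three are then $\tau$-accurate with probability at least $1-\delta$. We work on this event.

**Step (i): the first update learns the profile $F$.** Initially $p_t=p_t^0\in[\frac1{T+1},1-\frac1{T+1}]$, so all steps are interior. After the update, $|\theta_{t,j}|\le2\gamma$ and $|\psi_t|\le8\gamma$. Hence, whatever the values of $W_t$, all steps remain interior. The contexts also remain within total variation $8\gamma T$ of their pretrained law.

Fix $t>d$, and write $n=t-1$, $B=B_t$ and $k=|B|$. At $W=0$ we have $\xi=|y_{<t}|$, so the mean gradient for $\theta_j$ is $F(j)/(n+1)$. Thus, for $0\le j\le n$,

$$
\Big|\psi'(j)-\frac\gamma{n+1}\cdot\frac{F(j+1)-F(j-1)}2\Big|\le\gamma\tau,\qquad|\psi'(j)|\le2\gamma. \tag{2}
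$$

**Step (ii): the second update finds the relevant positions.** At $W=0$, on a context with $j$ ones,

$$
\partial_{W_i}\psi(\xi)=\psi'(j)(y_i-j/n).
$$

This is bounded by $b=2\gamma$. Three errors separate $\hat G_{W_i}$ from $\gamma\Gamma_i/(n+1)$:

- sampling contributes at most $2\gamma\tau$;
- replacing the current law by $\nu$ contributes at most $2\cdot2\gamma\cdot8\gamma T$;
- the slope error in (2) contributes at most $\gamma\tau$.

With $W_i^*=8T^7\Gamma_i/(n+1)$, the new logits therefore satisfy

$$
\|W-W^*\|_\infty\le8T^7(3\tau+32\gamma T)\le\frac1{2000T^2}.
$$

By Thm. 3.1, $W^*$ is constant and positive on $B$. Off $B$ we have $\Gamma_l\le-1/(2T^5)$, so $W_l^*\le-4T$. Thus $\mathrm{softmax}(W^*)$ gives equal weights to the positions in $B$ and total weight at most $Te^{-4T}$ to the rest.

The derivative of $\sigma=\mathrm{softmax}(W)$ in a direction $v$ has entries $\sigma_i(v_i-\langle\sigma,v\rangle)$. So softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. On every context we get

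$$
\Big|\xi-\frac nk|y_B|\Big|\le T^2e^{-4T}+2T\|W-W^*\|_\infty\le\frac1{500T}. \tag{3}
$$

**Step (iii): the third update fits the gates.** Apply Lem. D.2 with $\rho=1/(2T)$. Then $\epsilon=1/(320T)\ge\tau$ and $\eta_3=8/\rho$.

For $t>d$, take $u=n|y_B|/k$. Its values lie in $[0,n]$, are $n/k\ge4$ apart, and determine $h$. Each has probability at least $1/(k+1)-8\gamma T\ge\rho$, and (3) gives $|\xi-u|\le\epsilon$.

For $t\le d$, take $u=\xi=4x_t$. Both values have probability at least $1/T$. So every step is learned exactly. ∎

### D.4 Proof of Corollary 3.3

The parameters of step $t$ enter the rollout probability only through $\pi(y_t\mid x,y_{<t})$. The estimate is therefore unbiased for the partial gradient of $T\,\mathbb E[R]$, and its mean is

$$
\sum_{s=1}^T\mathbb E\big[r_s\,\nabla\ln\pi(y_t\mid x,y_{<t})\big].
$$

Assume inductively that all later steps are learned exactly. For $s>t$ we then have $r_s=1$. For $s<t$, the reward $r_s$ is a function of the context of step $t$. The score has conditional mean zero, so only the term $s=t$ remains, and the mean equals that of (1).

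The summands are at most $T$ times larger, which the batch size $T^2N$ offsets. The earlier steps are still at their initialization, so App. D.3 applies to step $t$. The total number of estimated coordinates is unchanged, and so is the union bound. ∎

### D.5 Proof of Theorem 3.4

**Lemma D.3.** Let $P$ be a nonzero integer polynomial in at most $k$ variables, of degree at most $2$ in each. If the variables are independent and uniform on $[\frac14,\frac34]$, then $\Pr[|P|\le\Delta]\le4^k\Delta^{1/4}$.

*Proof.* For one such variable $\mu$ and any $z\in\mathbb C$,

$$
\mathbb E|\mu-z|^{-1/2}\le2\int_{-1/4}^{1/4}|u|^{-1/2}\,du=4.
$$

By factoring and Cauchy–Schwarz, every monic $Q$ of degree at most $2$ satisfies $\mathbb E|Q(\mu)|^{-1/4}\le4$.

The leading coefficient of $P$ in its last variable is a nonzero integer polynomial in the other variables, so it is almost surely nonzero. Factor it out, integrate the last variable, and repeat. The process ends at a nonzero integer, so $\mathbb E|P|^{-1/4}\le4^k$. Markov's inequality completes the proof. ∎

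*Proof of the theorem.* We may assume $k\ge1$. Set

$$
\Delta=\Big(\frac\delta{2T\,12^k}\Big)^4,\qquad \rho=\frac{4^{-k}}T,\qquad\gamma=\frac\rho8,\qquad\tau=\frac{\rho\Delta}{640T}.
$$

For $t>d$, let $M_t=\lceil4k/\Delta\rceil$ and $\theta_{t,\pm1}=\pm\gamma$. All other parameters start at zero. The two learning rates are $4/(\gamma\Delta)$ and $8/\rho$.

Before each update $|\psi_t|\le2\gamma$, so all steps are interior. By Lem. D.1, a batch of size $\mathrm{poly}(T,2^k,1/\delta)$ makes both updates $\tau$-accurate with probability at least $1-\delta/2$. In the first update we take $b=\gamma$.

**Step (i): the first update encodes the relevant bits.** Fix $t>d$, and let $B$ be the set of positions on which $h$ actually depends. Initially $\xi=0$, $\psi(0)=0$ and $\psi'(0)=\gamma$. The tokens are therefore independent with means $\mu_i$, and $\mathbb E\hat G_{W_i}=\gamma C_i$, where

$$
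C_i=\mathrm{Cov}(h,y_i)=\mu_i(1-\mu_i)\,\partial_iH(\mu).
$$

Here $H$ is the multilinear extension of $h$, which has integer coefficients. For $i\notin B$ we have $C_i=0$.

For nonzero $s\in\{0,\pm1\}^B$, consider $P_s=\sum_{i\in B}s_iC_i$ as a polynomial in $\mu$. If $s_i\ne0$, its coefficient of $\mu_i^2$ is $-s_i\partial_iH\not\equiv0$. So Lem. D.3 applies. A union bound over at most $3^kT$ pairs $(s,t)$ shows that all $|P_s|>\Delta$, with probability at least $1-\delta/2$.

On this event, distinct patterns $y_B$ give values of

$$
u=\frac4\Delta\sum_{i\in B}C_i(y_i-\mu_i)
$$

that are at least $4$ apart and lie in $[-M_t,M_t]$. After the update, $|\xi-u|\le4T\tau/\Delta=\rho/160$ on every context.

**Step (ii): the second update fits the gates.** Each pattern $y_B$ has probability at least $4^{-k}-2\gamma T\ge\rho$, and $\tau\le\rho/160$. Lem. D.2 applies. It also applies to each step $t\le d$, with $u=4x_t$. ∎

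## E Proofs of Section 4

Write $\chi_B(x)=(-1)^{|x_B|}$ and $\hat g(B)=\mathbb E[g\chi_B]$, with the expectation over uniform $x$.

### E.1 Proof of Theorem 4.1

**Part 1.** Fix the learner's coins and all leaves except the $a$ leaves under the first gate. Let $B'$ be the set of fixed leaves. The remaining leaves form a set $B$ that is uniform among $L$ possibilities.

The correct chain is now a fixed function of $x$ and $\chi_B(x)$. Every query can therefore be written as $q_0(x)+\chi_B(x)q_1(x)$, where $q_0,q_1$ do not depend on $B$ and $|q_1|\le1$. Its mean is $\mathbb Eq_0+\hat q_1(B)$. Let the oracle answer $\mathbb Eq_0$ when this is within $\tau$ of the mean, and the exact mean otherwise.

Consider the run in which every answer is $\mathbb Eq_0$. By Parseval's identity, each query has $|\hat q_1(B)|>\tau$ for at most $\tau^{-2}$ sets $B$. So this is the actual run for all but $Q\tau^{-2}$ sets.

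Let $g(x)$ be the mean of $(-1)^{\text{prediction}}$ after this run. Its accuracy on task $B$ is $\frac12+\frac12\hat g(B\cup B')$. By Parseval and Cauchy–Schwarz, the average of $|\hat g(B\cup B')|$ over $B$ is at most $L^{-1/2}$. Bounding the accuracy by $1$ on the exceptional sets proves the claim.

**Part 2.** We use the following theorem of Raz (2018). For every $c<1/20$ there is $\alpha>0$ with this property. A branching program of width at most $2^{cm^2}$ that reads at most $2^{\alpha m}$ uniform labeled examples of a uniformly random parity on $m$ bits identifies that parity with probability $O(2^{-\alpha m})$. Take $c=1/25$.

A correct chain can be built from one labeled example and $d-m$ fresh random bits. Run the chain learner on such chains, and define $g$ as above from its final memory state. Output each $S\subseteq[m]$ with probability $\hat g(S)^2$, and anything with the remaining probability. This is possible by Parseval.

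The procedure identifies $B$ with probability at least $\mathbb E[\hat g(B)^2]$. Fixing all auxiliary randomness to its best value gives a branching program of the same width and no smaller success probability. Hence $\mathbb E[\hat g(B)^2]=O(2^{-\alpha m})$. The expected accuracy is $\frac12+\frac12\mathbb E[\hat g(B)]\le\frac12+2^{-\Omega(d)}$. ∎

### E.2 Proof of Proposition 4.2

Here $n=d$ and $T=d+1$. Throughout training, the prefix has law $(1-\lambda)\,\mathrm{Unif}+\lambda\nu$.

Suppose $g(y)$ depends only on $(|y|,y_i)$, and $|g|\le b$. By symmetry, at least $\binom{d-1}{k-1}$ sets have the same Fourier coefficient as $B$. Parseval then gives

$$
|\mathbb E_{\mathrm{Unif}}[hg]|=|\hat g(B)|\le b\,2^{-\Omega(d)}. \tag{4}
$$

In the first two updates, every derivative $\partial_w\psi(\xi)$ has this form.

Use the constants of App. D.3, with accuracy $\tau'=\lambda^3\tau$ and learning rates $\eta_1$, $\eta_2/\lambda^2$ and $\eta_3/\lambda$. For large $d$, the bound in (4) is at most $b\tau'$.

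After the first update, (2) holds with $\lambda F$ in place of $F$ and with error $2\gamma\tau'$. In the second update, sampling and (4) each contribute at most $2\gamma\tau'$ more. Therefore

$$
\Big|\hat G_{W_i}-\frac{\lambda^2\gamma\Gamma_i}{n+1}\Big|\le6\gamma\tau',\qquad\text{so}\qquad\|W-W^*\|_\infty\le\frac\lambda{2000T^2}.
$$

The first inequality in (3) now bounds $|\xi-n|y_B|/k|$ by $\lambda/(320T)$ for large $d$. Every value of $|y_B|$ has probability at least $\lambda/T$. Apply Lem. D.2 with $\rho=\lambda/(2T)$. The final answer is then correct whenever the prefix copies the prompt. ∎

### E.3 Proof of Theorem 4.3

LWE implies that one-way functions exist. One-way functions yield a signature scheme that is existentially unforgeable under adaptive chosen-message attack (Rompel, 1990; Goldreich, 2004, Ch. 6). This means that no polynomial-time algorithm with the verification key and a signing oracle can produce a valid signature on a new message, except with negligible probability. We take the scheme to be stateless, with deterministic verification and fixed-length signatures for our message length.

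**Step (i): decryption is a symmetric gate.** Draw $s\in\mathbb Z_q^m$ uniformly. To encrypt a bit $b$, draw $v$ and $e$ as in LWE and set

$$
c=\langle v,s\rangle+e+b\,(q-1)/2 \pmod q.
$$

Encode $(v,c)$ as a string $z$ made of blocks of $q-1$ bits. For each $j\in[m]$ and $0\le\ell<\lceil\log_2q\rceil$, block $(j,\ell)$ is a uniformly random string with $(2^\ell v_j\bmod q)$ ones. A final block is a uniformly random string with $(-c\bmod q)$ ones.

Let $B$ consist of the final block and all blocks $(j,\ell)$ for which bit $\ell$ of $s_j$ is one. Then

$$
|z_B|\equiv\langle v,s\rangle-c\equiv-e-b\,(q-1)/2\pmod q.
$$

The distance from $|z_B|$ to $q\mathbb Z$ is at most $q/8$ if $b=0$. It is at least $(q-1)/2-q/8>q/4$ if $b=1$. Hence $b=g(|z_B|)$, where $g(u)=\mathbf 1\{\mathrm{dist}(u,q\mathbb Z)>q/4\}$. This gate is symmetric, and it is nonconstant because $|B|\ge q-1$.

**Step (ii): the task.** Draw a signature key pair. To sample a prompt, encrypt a uniform bit $b$ to obtain $z$, and sign $z$ to obtain $\sigma$. Output

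$$
x=(z,\ \sigma\oplus w,\ w,\ \text{padding}),
$$

where $w$ and the padding are uniform, and the padding makes $d$ at least four times the length of $z$.

If $s\neq0$, every block weight is uniform on $\{0,\dots,q-1\}$, so every prompt bit is unbiased. We discard the case $s=0$, which changes all probabilities by a negligible amount.

After restating $x$, the chain does four things:

1. It recovers $\sigma$.
2. It computes the bit $\mathrm{ok}=\mathrm{Verify}(z,\sigma)$.
3. It writes $z_i'=z_i\wedge\mathrm{ok}$ for every $i$.
4. It outputs $g(|z'_B|)$.

Items 1–3 use polynomially many AND, OR, XOR and NOT gates of fan-in at most two, and they depend only on the verification key. So this is a symmetric task of length $\mathrm{poly}(m)$. On a sampled prompt, its answer is $b$.

**Step (iii): the reduction.** Suppose a polynomial-time learner has expected accuracy $\frac12+\epsilon$. We are given pairs $(v,c')$ that are either LWE samples or uniform, and we build a distinguisher.

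Generate a signature key pair and give the learner items 1–3. Whenever a random prompt is needed, take a new pair, draw a uniform $b$, and put $c=c'+b(q-1)/2$. Encode and sign as above, and record $(z,b)$.

When the learner requests the chain of a prompt, compute every token except the last directly. For the last token:

- If $\mathrm{ok}=0$, answer $g(0)=0$.
- If $\mathrm{ok}=1$ and $z$ was recorded, answer the first bit recorded with it.
- Otherwise, stop and output a fair coin.

After training, generate a test prompt in the same way. Output $1$ exactly when the learner predicts its bit $b$.

On LWE samples, the simulation is exact until it stops. Stopping means that the learner has signed a new message. This has negligible probability, since otherwise a forger could choose $s$ itself and run the learner using its signing oracle. So the distinguisher outputs $1$ with probability at least $\frac12+\epsilon-m^{-\omega(1)}$.

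On uniform pairs, the test bit $b$ is independent of the test prompt and of everything seen in training. The distinguisher then outputs $1$ with probability exactly $\frac12$.

By LWE, $\epsilon\le m^{-\omega(1)}$. ∎
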